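\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\LL}{\mathcal L}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\remarks}{\noindent\textbf{Remarks}: }

\title{The Limits of Data Augmentation under Label Noise:\\ A Sharp Threshold at the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data augmentation (DA) is a standard defense against label noise, but it is not known how much noise the best possible augmentation can withstand. We answer this question for linear classifiers in $\R^d$ trained with a convex loss and online DA, allowing essentially arbitrary augmentation kernels. The answer depends on the number $k$ of examples that the kernel combines. If $k<d$, no kernel and no convex loss tolerate any noise: an arbitrarily small fraction of wrong labels can force an error arbitrarily close to $1/2$ or worse. If $k=d$, an explicit variant of Mixup tolerates a positive rate of arbitrary noise, for every input density and with no margin assumption. If $k$ is unrestricted, the optimal worst-case risk at noise rate $\eta\le 1/(2d)$ is exactly $d\eta$. In contrast, a polynomial $k$ removes any noise whose flip probabilities are bounded away from $1/2$, including symmetric and asymmetric noise of unknown rate. We also derive consequences for domain generalization.
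\end{abstract}

\section{Introduction}

Training pipelines for noisy data almost always include data augmentation (DA), and its effect varies with the noise. \citet{pereira} report large gains under symmetric and asymmetric noise, and small gains on real data with semantic noise. Motivated by such experiments, \citet{zheng} ask when DA is beneficial under label noise. They model online DA by a stochastic kernel, assume a convex cost, and derive a noise tolerance for stochastic gradient descent (SGD). Their guarantee weakens as the kernel moves the data further. It is an upper bound on the error, however, and it leaves open what a well-chosen kernel can achieve.

Without DA, the situation is well understood. Convex surrogates for linear classification can be destroyed by an arbitrarily small amount of noise \citep{ls10,bendavid}. These lower bounds concern losses that see one example at a time, and see it only through its score and label. An augmented loss has neither restriction. A kernel may depend on the input in any manner, and it may combine several examples, as Mixup does \citep{mixup}. It is therefore natural to ask whether some augmentation makes convex training robust to label noise.

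We settle this question for linear classifiers in $\R^d$. We call the number of examples that a kernel reads its \emph{order}. Our main contributions are the following.
\begin{enumerate}
\item[(1)] We prove that distribution-free noise tolerance is possible if and only if the order is at least $d$. Below this threshold, every kernel fails with every convex cost (Theorem~\ref{thm:low}). At the threshold, an explicit label-preserving variant of Mixup succeeds (Theorem~\ref{thm:mix}).
\item[(2)] We determine what kernels of unrestricted order can achieve. Arbitrary noise is amplified by a factor of exactly $d$ in the worst case, whereas noise with flip probabilities bounded away from $1/2$ can be removed (Theorems~\ref{thm:any} and~\ref{thm:batch}). With margin $\gamma$, the optimal factor is $\Theta(\min\{d,1/\gamma\})$. Hence, when $d\ge1/\gamma$, no augmentation improves on the worst case of the plain hinge loss by more than a constant.
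\end{enumerate}

\section{Related Works}

Theoretical work explains DA through Markov chains and kernels \citep{dao}, group averaging \citep{chen}, and spectral regularization \citep{lin}. Our model of online DA follows \citet{zheng}. We let the kernel read several examples, and we measure classification error instead of surrogate loss.

The closest results are lower bounds for convex surrogates. \citet{ls10} show that symmetric noise defeats every convex potential. \citet{bendavid} show that the factor $O(1/\gamma)$ of the hinge loss is optimal among convex functions of the signed score. Related lower bounds hold for kernel methods \citep{daniely}, for Massart noise \citep{dgt}, and for Gaussian inputs \citep{dktz}. Each concerns a loss applied to the score of one example. Our lower bounds apply to convex functions of the weights that depend on a whole batch in an arbitrary way.

On the positive side, a convex surrogate tuned to the noise rate and the margin handles symmetric noise \citep{bylander,dgt}. Massart noise is handled by adaptively chosen sequences of convex losses \citep{dgt,ckst,dz}. Noise of rate roughly $1/d$ can be tolerated by fitting many subsamples and selecting the best fit \citep{kearns}, which is not a convex procedure. We know of no earlier fixed convex objective with a positive noise tolerance that is uniform over all input densities.

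Several of our tools are borrowed. Losses that take several observations are studied in property elicitation \citep{casalaina}. Our cost function is the double hinge of \citet{bartlett}. Our first kernel is a randomized form of Fourier--Motzkin elimination \citep[see][]{schrijver}, and our second samples from a conic version of the depth regions of \citet{tukey}. Topological arguments have given lower bounds for replicable learning \citep{chase} and for the dimension of reductions to convex optimization \citep{chornomaz}.

\section{A Classical Learning Perspective}

\subsection{Setup}

\noindent\textbf{Data}. Let $d\ge2$. A \emph{task} $P$ is a law of $(x,y,\tilde y)$. The input $x$ has a density on the unit ball of $\R^d$. The clean label is $y=\mathrm{sign}(w^*\cdot x)$ for some target $w^*\ne0$. The observed label $\tilde y\in\{\pm1\}$ has an arbitrary conditional law. The \emph{noise rate} is $P(\tilde y\ne y)$. The noise is \emph{$\bar\eta$-bounded} if $P(\tilde y\ne y\mid x)\le\bar\eta$ for all $x$, and \emph{symmetric} if this probability is constant. The task has \emph{margin} $\gamma$ if $|w^*\cdot x|\ge\gamma\|w^*\|$ almost surely. No margin is assumed unless stated. The noisy and clean risks are
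\[
R(w)=P(\tilde y\,w\cdot x\le0),\qquad R^c(w)=P(y\,w\cdot x\le0).
\]
They differ by at most the noise rate. Both are invariant under positive scaling and continuous away from the origin. We call $z=\tilde yx$ the \emph{signed example}.

\medskip
\noindent\textbf{Data Augmentation}. Each training step draws a fresh batch $Z=((x_i,\tilde y_i))_{i\le k}$ and passes it through a fixed kernel.

\begin{definition}[Scheme]\label{def:scheme}
A scheme $\A$ of order $k$ consists of a Markov kernel $(x',y')\sim T(\cdot\mid Z)$ with $x'\in\R^d$, a cost $c(t,y')\ge0$ that is convex in $t$, and a convex regularizer $\Omega:\R^d\to[0,\infty)$. Its loss and objective are
\[
\ell(w;Z)=\EE\big[c(w\cdot x',y')\mid Z\big]+\Omega(w),\qquad \LL_P(w)=\EE_{Z\sim P^k}\,\ell(w;Z).
\]
We require $\sup_Z\ell(w;Z)<\infty$ for each $w$.
\end{definition}
\remarks (a) The last condition holds, for instance, whenever the augmented examples are bounded and $c$ is continuous. (b) The kernel need not be continuous, equivariant, or efficiently computable, and $y'$ may be a soft label. (c) Flips, crops, noise injection, label smoothing, and a fixed generative model applied to one example have order $1$. Mixup and CutMix \citep{cutmix} have order $2$. (d) When we specify no regularizer, $\Omega=0$.

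\medskip
\noindent\textbf{Risk of a Scheme}. A convergent optimizer produces a sequence with $\LL_P(w_n)\to\inf\LL_P$. We define $R(\A,P)$ as the supremum of $\limsup_nR(w_n)$ over all such minimizing sequences, and $R^c(\A,P)$ in the same way. If the origin is a minimizer, then $-w^*/n$ is a minimizing sequence, so $R^c(\A,P)=1$ under any convention for ties. A scheme is \emph{noise tolerant} if, for some $\eta>0$, the supremum of $R^c(\A,P)$ over tasks of noise rate at most $\eta$ is below $1/2$.

\subsection{A Warm-up Analysis}\label{sec:warm}

Consider first the hinge loss without DA, on a task with margin $\gamma$ and noise rate $\eta$. At $w^*/(\gamma\|w^*\|)$, clean examples cost nothing and mislabeled examples cost at most $1+1/\gamma$. Since the hinge loss dominates the error, we recover the known bound \citep{bendavid}
\begin{equation}\label{eq:hinge}
R(\A,P)\le(1+1/\gamma)\,\eta .
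\end{equation}

The dependence on $\gamma$ comes from cancellation. Suppose that the signed examples are concentrated near $(1,\gamma)$ and $(-1,\gamma)$. Their gradients almost cancel, and only a force of size $\gamma$ points towards the target $(0,1)$. Mislabeled examples of mass comparable to $\gamma$ can overpower it.

Mixing repairs this example. The midpoint of the two points is $(0,\gamma)$, which can be rescaled to $(0,1)$. In dimension $d$, however, a cloud close to a hyperplane produces the same cancellation, while any $d-1$ of its points look generic. This suggests a threshold at order $d$.

\subsection{Analysis}

We first show that nothing works below the threshold.

\begin{theorem}[No Tolerance below Order $d$]\label{thm:low}
Let $\A$ be a scheme of order $k$, and let $\eta,\varepsilon\in(0,1/2)$.
\begin{enumerate}
\item[(i)] If $k\le d-1$, some task of noise rate at most $\eta$ has $R^c(\A,P)\ge1/2-\varepsilon$.
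\item[(ii)] Suppose that $k\le d-2$, that $c$ is differentiable and strictly convex in $t$, and that $\Omega(w)=\mu\|w\|^2$ with $\mu\ge0$. Then some task with symmetric noise of rate $\eta$ has $R^c(\A,P)\ge1/2-\varepsilon$.
\end{enumerate}
\end{theorem}
\remarks (a) Part (ii) covers the logistic, exponential, and squared losses. For such losses, it extends the theorem of \citet{ls10} to every kernel of order at most $d-2$. (b) As in that theorem, the hard task depends on the scheme. (c) All proofs are in Appendix~\ref{app}.

At order $d$, we use a kernel related to both Mixup and Cutout \citep{cutout}. It selects a set of coordinates and, instead of erasing them, chooses mixing weights under which they cancel.

\begin{definition}[Cancelling Mixup]\label{def:mix}
Given signed examples $z_1,\dots,z_d$, draw $J$ uniformly from the proper subsets of $[d]$, including the empty set. Consider the linear system
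\[
\sum_{i=1}^{|J|+1}a_i\,(z_i)_J=0,\qquad\sum_{i=1}^{|J|+1}a_i=1,
\]
where $z_J$ denotes the coordinates of $z$ in $J$. If the solution is unique and nonnegative, and $z=\sum_ia_iz_i\ne0$, output $(z/\|z\|,+1)$. Otherwise output $(0,+1)$.
\end{definition}
\remarks (a) One draw requires one linear solve. (b) A linear classifier that is correct on the inputs is correct on every nonzero output. A zero output contributes no gradient.

We pair this kernel with the cost $c(t,y')=\phi_\delta(y't)$, where
\[
\phi_\delta(t)=(1-\delta)\,(-t)_++\delta\,(1-t)_+ .
\]

\begin{theorem}[Tolerance at Order $d$]\label{thm:mix}
For every $\varepsilon\in(0,1/2)$, there are $\delta>0$ and $\eta_0\ge\varepsilon^{d^{O(d)}}$, depending only on $d$ and $\varepsilon$, with the following property. Cancelling Mixup with cost $\phi_\delta$ has $R^c(\A,P)\le\varepsilon$ on every task of noise rate at most $\eta_0$.
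\end{theorem}
\remarks (a) By Theorems~\ref{thm:low} and~\ref{thm:mix}, \emph{a noise tolerant scheme of order $k$ exists if and only if $k\ge d$}. (b) The tolerance $\eta_0$ is very small, but it does not depend on the margin, the density, or the location of the noise.

One might expect that, as the order grows, DA approaches the risk $\eta$ of the best linear classifier. Indeed, a kernel that reads a large batch can find a nearly optimal classifier by itself. The next result shows that this expectation is false.

\begin{theorem}[Amplification at Every Order]\label{thm:any}
Let $\A$ be a scheme of any order, let $m\in[d]$, and let $0<\eta\le1/(2m)$. Some task with noise rate $\eta$ and margin $1/(11m)$ has $R(\A,P)\ge m\eta/2$. If $m=d$, some such task has $R(\A,P)\ge d\eta$.
\end{theorem}
\remarks (a) The obstruction is topological. The set of good classifiers can be disconnected, while the minimizers of a convex objective form a convex set that varies semicontinuously with the task. (b) The margin of the hard task does not depend on the scheme.

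The factor $d$ is attained, by a scheme that also removes bounded noise.

\begin{theorem}[An Optimal Scheme]\label{thm:batch}
For every $\varepsilon\in(0,1/4)$, there is a scheme of order $\mathrm{poly}(d/\varepsilon)$ with the following properties on every task.
\begin{enumerate}
\item[(i)] Let $\opt=\min_wR(w)$. If $(d+1)\opt+\varepsilon<1$, then $R(\A,P)\le d\cdot\opt+\varepsilon$.
\item[(ii)] If the noise is $\bar\eta$-bounded with $\bar\eta<1/2$, then $R^c(\A,P)\le\varepsilon/(1-2\bar\eta)$.
\end{enumerate}
\end{theorem}
\remarks (a) The kernel again outputs nonnegative combinations of signed examples, and the cost is again a double hinge. (b) The scheme does not know the type or the rate of the noise.

\begin{corollary}[Optimal Noise Amplification]\label{cor:opt}
For $0<\eta\le1/(2d)$,
\[
\inf_{\A}\ \sup_{P:\ \text{noise rate}\,\le\,\eta}R(\A,P)=d\,\eta .
\]
Now restrict the supremum to tasks with margin $\gamma\le1/11$, and let $m=\min\{d,\lfloor1/(11\gamma)\rfloor\}$. For $0<\eta\le1/(2m)$, the value then lies between $m\eta/2$ and $23m\eta$.
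\end{corollary}
\remarks Against arbitrary noise, DA can improve the guarantee~\eqref{eq:hinge} by a large factor precisely when $\gamma$ is much smaller than $1/d$.

\section{A Domain Generalization Perspective}

\subsection{Setup}

Let $P_1,\dots,P_E$ be source tasks with a common target $w^*$. Their input laws and noise may differ. A kernel may read $k_e$ examples from each source $e$, and it knows where each example came from. The test domain has an input density and the same clean labeling rule. We write $R^c_t$ for its clean risk. Let $\lambda$ be the total variation distance from its input law to the convex hull of the source input laws.

\subsection{Analysis}

\begin{corollary}\label{cor:dg}
Let $\varepsilon\in(0,1/4)$.
\begin{enumerate}
\item[(i)] Suppose that every source has $\bar\eta$-bounded noise with $\bar\eta<1/2$. The scheme of Theorem~\ref{thm:batch}, run on the uniform mixture of the sources, has $R^c_t\le\lambda+E\varepsilon/(1-2\bar\eta)$.
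\item[(ii)] Let $c$ and $\Omega$ be as in Theorem~\ref{thm:low}(ii), and suppose that $k_1\le d-2$. For any $k_2,\dots,k_E$ and $\eta\in(0,1/2)$, there are sources with symmetric noise of rate $\eta$, and a test domain with $\lambda=0$, for which $R^c_t\ge1/2-\varepsilon$.
\end{enumerate}
\end{corollary}
\remarks (a) In part (i), the contribution of label noise can be made arbitrarily small, and only the input shift remains. (b) Part (ii) shows that mixing across domains cannot replace mixing within a domain.

\section{Discussion}

\noindent\textbf{(1) Other convex objectives}. Theorems~\ref{thm:low}(i) and~\ref{thm:any} use only that $\ell(w;Z)$ is nonnegative, convex in $w$, and bounded and measurable in $Z$. They therefore also cover worst-case augmentation, fixed reweighting rules, and consistency penalties such as $|w\cdot x'-w\cdot x|$.

\medskip
\noindent\textbf{(2) Displacement}. In the bounds of \citet{zheng}, the displacement $\EE\|x'-x\|$ reduces the guaranteed tolerance. Our kernels can move examples by a constant distance, and they raise the tolerance from zero to a positive value. There is no contradiction, since those bounds concern the surrogate objective. It does follow that displacement alone does not indicate whether DA helps classification.

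\medskip
\noindent\textbf{(3) Scope}. The lower bounds concern a linear model and a fixed online kernel. They do not apply to learned representations, to kernels that consult the current model, or to a one-time offline cleaning of the whole dataset.

\section{Conclusion}

For convex training of linear classifiers, DA can provide distribution-free noise tolerance exactly when it combines at least $d$ examples. With enough examples it removes bounded noise, while arbitrary noise is still amplified by the factor $d$ in the worst case.

Our positive results have limitations. They concern the population objective, and we give no margin-free bound on the number of SGD steps. The kernel of Theorem~\ref{thm:batch} minimizes the empirical error of its batch, and we do not claim that it is efficient. We have not determined the optimal tolerance at a given order $k\ge d$.

\appendix
\section{Lemmas \& Proofs}\label{app}

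\subsection{Lemmas}

We use the following standard facts. For (F1)--(F3), see \citet{rockafellar}. For (F4), see \citet{shapiro}. For (F5), see \citet[Chapters 12--13]{dgl}.
\begin{enumerate}
\item[(F1)] Finite convex functions on $\R^d$ that converge on a dense set to a finite convex function converge to it locally uniformly.
\item[(F2)] If $f$ is finite and convex and $\liminf_{t\to\infty}f(tv)<\infty$, then $t\mapsto f(w+tv)$ is nonincreasing for every $w$. Such a $v\ne0$ exists if $f$ has an unbounded sublevel set.
\item[(F3)] Every point of the convex cone generated by $V\subseteq\R^d$ is a nonnegative combination of at most $d$ points of $V$. The closure of this cone is $V^{**}$, where $V^*=\{z:w\cdot z\ge0\text{ for all }w\in V\}$. A convex cone that meets every open halfspace through the origin is the whole space.
\item[(F4)] The subdifferential of a finite expectation of convex functions consists of the expectations of measurable selections of subgradients.
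\item[(F5)] For a class of sets of VC dimension at most $d$ and $n$ independent samples, all empirical frequencies are within $\tau$ of their probabilities, except with probability at most $8(n+1)^de^{-n\tau^2/32}$.
\end{enumerate}

The first lemma says that a kernel of low order cannot tell on which side of a generic subspace a flat cloud lies. Let $D_P(w)$ be the one-sided derivative of $\LL_P$ at the origin in direction $w$. It is sublinear in $w$. It is the expectation of the corresponding derivative of $\ell(\cdot;Z)$, which lies between $\ell(0;Z)-\ell(-w;Z)$ and $\ell(w;Z)-\ell(0;Z)$ and is thus bounded in $Z$.

Fix $q\in\{1,2\}$, a flip probability $\eta'$, and a law $Q$ of observed examples. Let $G$ be a $d\times d$ matrix of operator norm at most $1$, let $\nu\in\R^q$ satisfy $\|\nu\|\le1$, and let $\tau\in[0,1/4]$. The \emph{cloud} has inputs
\[
x=G\,(\xi,\ \tau\nu+\tau^2\xi'),
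\]
where $\xi$ and $\xi'$ are independent and uniform on the centered balls of radius $1/2$ in $\R^{d-q}$ and $\R^q$. Its observed label is $+1$, flipped with probability $\eta'$. Let $P_{\nu,s,\tau}$ give weight $1-s$ to the cloud and weight $s$ to $Q$. At $\tau=0$ this law does not depend on $\nu$, and we call it $P_s$.

\begin{lemma}[Flat Clouds Are Invisible]\label{lem:blind}
Let $k\le d-q$. There is a sequence $\tau_n\downarrow0$ such that, for almost every $G$ and all rational $\nu$ and $s$,
\[
\LL_{P_{\nu,s,\tau_n}}\to\LL_{P_s}\quad\text{and}\quad D_{P_{\nu,s,\tau_n}}\to D_{P_s}\quad\text{locally uniformly.}
\]
\end{lemma}
\begin{proof}
Draw $G$ uniformly from the unit ball of the operator norm. Couple the batches $Z_\tau\sim P_{\nu,s,\tau}^k$ by using the same randomness for all $\tau$. We claim that $\EE|f(Z_\tau)-f(Z_0)|\to0$ as $\tau\to0$, for every bounded measurable $f$.

Condition on everything except $G$. If $j$ examples come from the cloud, their inputs are the columns of $G\Xi_\tau$, where $\Xi_\tau$ is a $d\times j$ matrix tending to $\Xi_0$. Since $j\le d-q$, the columns of $\Xi_0$ are almost surely linearly independent. Hence $\Xi_\tau=M_\tau\Xi_0$ for some $d\times d$ matrices $M_\tau\to I$. It follows that $f(Z_\tau)=h(GM_\tau)$ for a single bounded measurable function $h$, where we extend $f$ by zero outside its domain. Now $\EE_G|h(GM_\tau)-h(G)|\to0$. This is clear for continuous $h$, and it follows in general by local approximation in $L^1$, because the Jacobian of $G\mapsto GM_\tau$ tends to $1$. Dominated convergence proves the claim.

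For fixed $w,\nu,s$, the values of $\LL$ and $D$ at $w$ therefore converge in $L^1$ as functions of $G$. A diagonal argument gives one sequence $\tau_n$ along which they converge almost surely for all rational $w,\nu,s$. Apply (F1).
\end{proof}

The second lemma underlies both positive results. It shows that gradients cannot cancel if the augmented law is approximately closed under the elimination of coordinates.

Let $\psi:(0,1]\to(0,1]$ satisfy $\psi(b)\le b$. A measure $\Lambda$ on the unit sphere is \emph{$\psi$-closed at level $b$} if the following holds for every $v\in\R^d$ and every nonempty proper $J\subset[d]$. Whenever
\begin{equation}\label{eq:closed}
\Lambda(v\cdot z<0)\ge b\quad\text{and}\quad\Lambda(v\cdot z\le0,\ u\cdot z_J>0)\ge b\ \text{ for all }u\in\R^J\setminus\{0\},
\end{equation}
we have $\Lambda(v\cdot z<0,\ z_J=0)\ge\psi(b)$.

Given $\beta,\kappa\in(0,1]$, set $\rho=3^{-d}/(8d)$ and define
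\begin{equation}\label{eq:rec}
p_1=\beta/d,\qquad p_{m+1}=\psi(\rho\kappa p_m)/d,\qquad\Gamma(\kappa)=\rho\kappa p_d .
\end{equation}
Put $\delta=\Gamma(1)$ and $\zeta=\Gamma(\delta)$. The sequence $p_m$ decreases, and $\zeta\le\delta$.

\begin{lemma}[No Cancellation]\label{lem:cancel}
Let $\Lambda$ be a measure on the unit sphere with total mass in $[\beta,1]$. Suppose that it is concentrated on $\{w^\circ\cdot z>0\}$ for a unit vector $w^\circ$, and that it is $\psi$-closed at every level in $[\zeta,1]$. Let $\Lambda'$ be any measure on the unit ball of mass at most $\zeta$, and let
\[
L(w)=\int\phi_\delta(w\cdot z)\,d(\Lambda+\Lambda')(z).
\]
Then the origin does not minimize $L$. For every minimizing sequence, every limit point $v$ of $w_n/\|w_n\|$ satisfies $\Lambda(v\cdot z<0)<\beta$.
\end{lemma}
\begin{proof}
\emph{Step 1.} Let $\kappa\in\{1,\delta\}$ and $\Lambda(v\cdot z<0)\ge\beta$. Let $\theta$ be a function satisfying
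\[
\kappa\,\mathbf 1[v\cdot z<0]\le\theta(z)\le\mathbf 1[v\cdot z\le0]\qquad\Lambda\text{-almost everywhere.}
\]
We claim that $F=\int\theta(z)z\,d\Lambda$ has $\|F\|>2\Gamma(\kappa)$.

Suppose not. We construct distinct coordinates $j_1,\dots,j_d$ such that the sets
\[
S_m=\{z:\ v\cdot z<0,\ \ z_{j_1}=\dots=z_{j_{m-1}}=0,\ \ |z_{j_m}|=\|z\|_\infty\}
\]
satisfy $\Lambda(S_m)\ge p_m$. The pigeonhole principle gives $j_1$.

Given $J=\{j_1,\dots,j_m\}$, let $u$ be a unit vector supported on $J$. Choose $i\le m$ to maximize $3^i|u_{j_i}|$. Then $\sum_{l>i}|u_{j_l}|\le|u_{j_i}|/2$ and $|u_{j_i}|\ge3^{-d}/\sqrt d$. Every $z\in S_i$ therefore satisfies
\[
|u\cdot z|\ge\|z\|_\infty|u_{j_i}|/2\ge4\rho ,
\]
so $\int\theta|u\cdot z|\,d\Lambda\ge4\rho\kappa p_m$. Since $\Gamma(\kappa)\le\rho\kappa p_m$, we obtain
\begin{equation}\label{eq:depth}
\Lambda(v\cdot z\le0,\ u\cdot z>0)\ge\int\theta\,(u\cdot z)_+\,d\Lambda
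=\frac12\Big(\int\theta|u\cdot z|\,d\Lambda+u\cdot F\Big)\ge\rho\kappa p_m .
\end{equation}
If $m<d$, closedness at level $\rho\kappa p_m\in[\zeta,\beta]$ gives $\Lambda(v\cdot z<0,\ z_J=0)\ge dp_{m+1}$. The pigeonhole principle then gives $j_{m+1}\notin J$. If $m=d$, then~\eqref{eq:depth} is false for $u=-w^\circ$. This proves the claim.

\emph{Step 2.} Let $w$ minimize $L$. By (F4), there is a function $g$ with $\int g(z)z\,d(\Lambda+\Lambda')=0$ such that $g=1$ where $w\cdot z<0$, $g\in[\delta,1]$ where $w\cdot z=0$, and $g\in[0,\delta]$ where $w\cdot z>0$.

If $w=0$, take $v=-w^\circ$, $\theta=g$, and $\kappa=\delta$. Then $\|F\|\le\zeta=\Gamma(\delta)$, contrary to Step~1. If $\Lambda(w\cdot z<0)\ge\beta$, take $v=w$, $\theta=g\,\mathbf 1[w\cdot z\le0]$, and $\kappa=1$. Then $\|F\|\le\delta+\zeta\le2\Gamma(1)$, again contrary to Step~1.

\emph{Step 3.} Suppose that $w_n/\|w_n\|\to v$ along a minimizing sequence. If a subsequence is bounded, then $v$ is a positive multiple of a minimizer, and Step~2 applies. Otherwise $\|w_n\|\to\infty$. Since $\phi_\delta(t)\ge(-t)_+$, we have $\int(-v\cdot z)_+\,d\Lambda\le\lim L(w_n)/\|w_n\|=0$. Hence $\Lambda(v\cdot z<0)=0$.
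\end{proof}

\subsection{Proofs}

For simplicity, the hard tasks below have unbalanced labels. To balance them, multiply $(x,y,\tilde y)$ by an independent fair sign. This changes no risk, and it can be absorbed into the kernel.

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Suppose that $R^c(\A,P)<1/2-\varepsilon$ for every task allowed by the statement. Take $(q,\eta')=(1,0)$ for part (i), and $(q,\eta')=(2,\eta)$ for part (ii). Let $Q$ have inputs uniform on the ball of radius $1/4$ around $e_1/2$, clean label $+1$, and flip probability $\eta'$. This task is allowed, so the origin does not minimize $\LL_Q$. We shall reach a contradiction by proving that $D_Q\equiv0$.

Fix an invertible $G$ for which Lemma~\ref{lem:blind} holds, and a rational $s$ with $0<s\le\min\{\varepsilon,\eta\}$. Call a rational $\nu$ \emph{admissible} if, for all large $n$, $P_{\nu,s,\tau_n}$ is the observed law of an allowed task in which the cloud has clean label $+1$.

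For admissible $\nu$, choose a $1/n$-minimizer $w_n$ of $\LL_{P_{\nu,s,\tau_n}}$ whose objective is smaller than that of the origin and whose clean risk is below $1/2-\varepsilon$. Its clean error on the cloud is at most $(1/2-\varepsilon)/(1-s)\le1/2-\varepsilon/2$. Let $u$ be a limit point of $w_n/\|w_n\|$, and write $G^\top u=(a,b)\in\R^{d-q}\times\R^q$. Then
\begin{equation}\label{eq:limit}
a=0,\qquad b\cdot\nu\ge0,\qquad D_{P_s}(u)\le0 .
\end{equation}
Indeed, if $a\ne0$, the error on the cloud tends to $1/2$ along the subsequence. If $b\cdot\nu<0$, the center of the cloud is eventually misclassified, and by symmetry so is half of the cloud. Finally, $D_{P_{\nu,s,\tau_n}}(w_n)<0$ by convexity, and Lemma~\ref{lem:blind} gives the third statement.

Note also that, for fixed $G$ and $w$, the quantity $D_{P_s}(w)$ is a polynomial in $s$ whose value at $s=1$ is $D_Q(w)$.

\emph{Part (i).} Let $w_G=G^{-\top}e_d$. Both $\nu=1$ and $\nu=-1$ are admissible, with target $\nu w_G$, because only examples from $Q$ can be mislabeled. By~\eqref{eq:limit}, $u$ is a positive multiple of $\nu w_G$. Hence $D_{P_s}(w_G)\le0$ and $D_{P_s}(-w_G)\le0$. Their sum is nonnegative by sublinearity, so both vanish. This holds for infinitely many $s$, and therefore $D_Q(w_G)=0$. As $G$ ranges over a set of full measure, the directions of $w_G$ are dense. Thus $D_Q\equiv0$.

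\emph{Part (ii).} We first show that $\LL_Q$ has bounded sublevel sets. Otherwise, by (F2), $\LL_Q(tv)$ is bounded over $t\ge0$ for some $v\ne0$. By Fatou's lemma and (F2), $\ell(\cdot;Z)$ is nonincreasing along $v$ for $Q^k$-almost every $Z$. Let $Q'$ have the same inputs and noise rate as $Q$, but target $-v$. The observed laws of $Q$ and $Q'$ have the same null sets, so $\LL_{Q'}$ is also nonincreasing along $v$. Adding large multiples of $v$ to a minimizing sequence gives $R^c(\A,Q')=1$, a contradiction.

All of $\LL_{P_s}$ and $\LL_{P_{\nu,s,\tau_n}}$ are at least $s^k\LL_Q$. Hence $\LL_{P_s}$ has a minimizer $w_0$, and the $w_n$ are bounded. The minimizer is unique. Indeed, if $\LL_{P_s}$ were constant on a segment with direction $v$, strict convexity would force $\mu=0$ and $v\cdot x'=0$ almost surely, making $\LL_{P_s}$ constant on a whole line. Consequently $w_n\to w_0$ for every admissible $\nu$.

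Let $B$ be the open set of $b\in\R^2$ such that $G^{-\top}(0,b)$ has positive score on the support of $Q$. It is nonempty for an open set of matrices $G$, and we choose $G$ in this set. A rational $\nu$ is admissible if $b\cdot\nu>0$ for some $b\in B$. If $\nu\ne0$ is orthogonal to a point of $B$, then both $\nu$ and $-\nu$ satisfy this condition, and so do all nearby vectors. We can therefore find linearly independent $\nu_1,\nu_2$ such that $\pm\nu_1$ and $\pm\nu_2$ are all admissible.

If $w_0\ne0$, then $u=w_0/\|w_0\|$ satisfies~\eqref{eq:limit} for all four choices. This gives $G^\top u=0$, which is impossible. Thus $w_0=0$. The objective is differentiable by (F4), so $D_{P_s}\equiv0$. This holds for infinitely many $s$, and hence $D_Q\equiv0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
Let the noise rate be $\eta\le1/(2d)$. Split the law of the nonzero outputs as $\Lambda+\Lambda'$, where $\Lambda$ comes from batches whose $d$ labels are all correct. Then $\Lambda'$ has mass at most $d\eta$, and $\Lambda$ is concentrated on $\{w^*\cdot z>0\}$. Let $\Lambda_0$ be the output law when the examples are conditioned to be correctly labeled. On the sphere, $\Lambda_0/2\le\Lambda\le\Lambda_0$.

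We claim that $\Lambda$ is $\psi$-closed at every level, with $\psi(b)=(b/(Cd))^{4d}$ for an absolute constant $C$. Assume~\eqref{eq:closed}, and draw $n$ independent outputs from $\Lambda_0$. They are formed from $nd$ independent correctly labeled signed examples $z_1,\dots,z_{nd}$. For fixed $v$, the sets indexed by $u$ in~\eqref{eq:closed} have VC dimension at most $d$. By (F5), for some $n=O((d/b)^3)$, the outputs hit every set in~\eqref{eq:closed} with probability at least $1/2$.

On this event, some output satisfies $v\cdot z<0$. By (F3), the projections to $\R^J$ of the outputs with $v\cdot z\le0$ generate all of $\R^J$ as a cone. We can use them to cancel the $J$-coordinates of the first output. Outputs are nonnegative combinations of examples, so the polytope
\[
\Big\{a\in\R^{nd}:\ a\ge0,\ \ \sum_ia_i=1,\ \ \sum_ia_i(z_i)_J=0\Big\}
\]
contains a point with $v\cdot\sum_ia_iz_i<0$. It therefore contains a vertex with this property.

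Let $I$ be the support of this vertex. The columns $((z_i)_J,1)$ with $i\in I$ are linearly independent, so $|I|\le|J|+1\le d$. Extend the all-ones row of this matrix to a basis of its row space. This gives a set $J'\subseteq J$ of size $|I|-1$ such that the system of Definition~\ref{def:mix}, for the examples in $I$ and the coordinates in $J'$, has our vertex as its unique solution. The resulting output lies in $\{v\cdot z<0,\ z_J=0\}$.

There are at most $(2nd)^d$ pairs $(I,J')$. By the union bound, some fixed pair produces such an output with probability at least $\frac12(2nd)^{-d}$. The kernel draws $J'$ with probability at least $2^{-d}$. Hence
\[
\Lambda(v\cdot z<0,\ z_J=0)\ge\tfrac14(4nd)^{-d}\ge\psi(b),
\]
which proves the claim.

Set $\beta=2^{-d-2}\varepsilon$, define $\delta$ and $\zeta$ by~\eqref{eq:rec}, and put $\eta_0=\zeta/d$. Note that $\eta_0\le\min\{\varepsilon/2,1/(2d)\}$. The choice $J=\emptyset$ shows that $\Lambda$ has mass at least $2^{-d-1}$ and that, for every $v\ne0$,
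\[
\Lambda(v\cdot z<0)\ge2^{-d-1}\big(R^c(v)-\eta\big).
\]
If $\eta\le\eta_0$, Lemma~\ref{lem:cancel} gives $R^c(v)\le\varepsilon/2+\eta\le\varepsilon$ for every limit direction $v$ of a minimizing sequence. Continuity of $R^c$ on the sphere gives $R^c(\A,P)\le\varepsilon$.

Finally, each step of~\eqref{eq:rec} multiplies $\log(1/p_m)$ by $4d$ and adds $O(d^2+d\log(1/\kappa))$. Hence $\log(1/\delta)$ and $\log(1/\zeta)$ are both at most $d^{O(d)}\log(1/\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Let $g=1/(4m)$, let $\mathbf 1$ be the all-ones vector in $\R^m$, and let $\Delta$ be the probability simplex in $\R^m$. For $i\in[m]$ and $\theta\in\Delta$, define
\[
l_i=\tfrac12(g\mathbf 1-e_i),\qquad h_\theta=\tfrac12(\theta-2g\mathbf 1).
\]
The task $P_\theta$ selects each center $l_i$ with probability $\eta$, and the center $h_\theta$ with probability $1-m\eta\ge m\eta$. It then adds a uniform point of $[-g/8,g/8]^m$. The other $d-m$ coordinates are independent of these and uniform on the centered ball of radius $1/8$. Every observed label is $+1$.

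The target is $e_j$, where $\theta_j$ is a largest coordinate of $\theta$. Since $\theta_j\ge4g$, the $j$th coordinate is at least $g/2$ at every center except $l_j$, where it is at most $-3/8$. The noise rate is therefore $\eta$, and the margin is at least $3g/8\ge1/(11m)$.

\emph{Step 1: best responses.} Write $\bar w$ for the first $m$ coordinates of $w$. Say that $\theta$ \emph{opposes} $w$ if it minimizes $\theta\cdot\bar w$ over $\Delta$. We show that $w$ then has large risk on $P_\theta$.

Let $r=\min_i\bar w_i$ and $\sigma=\sum_i\bar w_i$, so that
\[
\bar w\cdot h_\theta=\tfrac12(r-2g\sigma),\qquad\max_i\bar w\cdot l_i=\tfrac12(g\sigma-r).
\]
If $r\ge0$, these two numbers sum to $-g\|\bar w\|_1/2$. If $r<0$, then $\sigma\ge\|\bar w\|_1-2m|r|$, and the first number is at most $-g\|\bar w\|_1$. In both cases, one of them is at most $-g\|\bar w\|_1/4$. The perturbation changes the score by at most $g\|\bar w\|_1/8$. Hence the first $m$ coordinates contribute a nonpositive score with probability at least $m\eta$. The remaining coordinates contribute an independent symmetric term. It follows that $R(w)\ge m\eta/2$, and that $R(w)\ge d\eta$ if $m=d$.

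\emph{Step 2: a fixed point.} The observed law of $P_\theta$ is continuous in $\theta$ in total variation. By boundedness of $\ell$ and (F1), $\LL_{P_\theta}(w)$ is jointly continuous in $(\theta,w)$. The unique minimizer $w_n(\theta)$ of $\LL_{P_\theta}(w)+\|w\|^2/n$ is therefore continuous in $\theta$. The correspondence that sends $\theta$ to the set of points opposing $w_n(\theta)$ has nonempty convex values and a closed graph. By Kakutani's fixed point theorem, some $\theta_n$ opposes $w_n:=w_n(\theta_n)$. Pass to a subsequence with $\theta_n\to\theta$.

If a further subsequence of $w_n$ converges, its limit minimizes $\LL_{P_\theta}$ and is opposed by $\theta$. Step~1 then completes the proof.

Otherwise, we may assume that $\|w_n\|\to\infty$ and $w_n/\|w_n\|\to v$. Then $\theta$ opposes $v$. Since $\LL_{P_{\theta_n}}(w_n)\le\LL_{P_{\theta_n}}(0)$, convexity gives $\LL_{P_\theta}(tv)\le\LL_{P_\theta}(0)$ for all $t\ge0$. By (F2), adding large multiples of $v$ to a minimizing sequence gives a minimizing sequence whose risk tends to $R(v)$. Step~1 applies to $v$.
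\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:batch}]
\emph{Parameters.} For a batch size $k\ge4d$, set $\alpha=2^{-d-3}k^{-d^2}$, $\psi(b)=\alpha b$, and $\beta=\alpha$. Then~\eqref{eq:rec} gives $\delta=(\alpha\rho/d)^d$ and $\zeta=(\alpha\rho/d)^{d(d+1)}$. Let
\[
N=\lceil\log_2(4/\zeta)\rceil=O(d^4\log k),\qquad\tau=\frac{\varepsilon}{6Nd}.
\]
Choose $k$ so that $8(k+1)^de^{-k\tau^2/32}\le\zeta$. It suffices that $k$ exceed a constant multiple of $d^2N^3/\varepsilon^2$, so we can take $k=\mathrm{poly}(d/\varepsilon)$. The cost is $\phi_\delta$.

\emph{The kernel.} Almost surely, any $d$ signed examples of the batch are linearly independent. On other batches, the kernel outputs $0$. Let $\hat R(w)$ be the fraction of the batch with $w\cdot z\le0$. For $i\in[N]$, define
\[
W_i=\{w:\hat R(w)\le\min\hat R+4(N+1-i)\tau\},\qquad C_i=W_i^* .
\]
The kernel draws a level $i\in[N]$ with probability $2^{-i}$, and a uniform proper subset $J$ of $[d]$. It outputs the unit vector on a uniformly chosen extreme ray of $C_i\cap\{z_J=0\}$. If no level is drawn or there is no such ray, it outputs $0$. The label is always $+1$.

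We count these rays. Since $\min\hat R\le1/2$ and $4N\tau\le1/4$, the set $W_i$ is a union of nonempty open cones $\{w:w\cdot z_l>0\text{ for }l\in I\}$ with $|I|\ge k/4\ge d$. The dual of each is the cone generated by $\{z_l\}_{l\in I}$. This cone is full-dimensional and contains no line, and each of its facets is spanned by $d-1$ examples. The cone $C_i$ is the intersection of these duals. Thus $C_i\cap\{z_J=0\}$ contains no line, and its defining constraints use at most $k^{d-1}+d\le k^d$ hyperplanes. It is generated by its extreme rays, of which there are at most $k^{d^2}$.

\emph{Population cones.} Call a batch \emph{good} if it is in general position and $\sup_w|\hat R(w)-R(w)|\le\tau$. Split the law of the nonzero outputs as $\Lambda+\Lambda'$, where $\Lambda$ comes from good batches. By (F5), a batch is bad with probability at most $\zeta\le1/2$, so $\Lambda'$ has mass at most $\zeta$. For $0\le i\le N$, let
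\[
V_i=\{w:R(w)\le\opt+(4(N-i)+2)\tau\},\qquad B_i=V_i^* .
\]
On a good batch, $V_i\subseteq W_i\subseteq V_{i-1}$, and therefore
\begin{equation}\label{eq:sandwich}
B_{i-1}\subseteq C_i\subseteq B_i .
\end{equation}
A unit minimizer $w^\circ$ of $R$ lies in the interior of $V_N$. Hence $\Lambda$ is concentrated on $\{w^\circ\cdot z>0\}$.

Suppose that $B_{i-1}$ contains a point with $v\cdot z<0$ and $z_J=0$. By~\eqref{eq:sandwich}, on every good batch some extreme ray of $C_i\cap\{z_J=0\}$ has $v\cdot z<0$. Consequently,
\begin{equation}\label{eq:ray}
\Lambda(v\cdot z<0,\ z_J=0)\ge\tfrac12\,2^{-i}\,2^{-d}\,k^{-d^2}=4\alpha2^{-i}.
\end{equation}

\emph{Closedness.} Assume~\eqref{eq:closed} for some $b\in[\zeta,1]$. Let $i$ be the least integer with $2^{-i}<b$. Then $2^{-i}\ge b/2$ and $1\le i\le N-1$. The levels above $i$ have total mass less than $b$, so by~\eqref{eq:sandwich} every set in~\eqref{eq:closed} meets $B_i$.

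In particular, $B_i$ contains a point with $v\cdot z<0$, and by (F3) the cone $B_i\cap\{v\cdot z\le0\}$ projects onto all of $\R^J$. Adding two suitable points gives a point of $B_i$ with $v\cdot z<0$ and $z_J=0$. Inequality~\eqref{eq:ray}, at level $i+1$, now gives mass at least $\alpha b$. Thus $\Lambda$ is $\psi$-closed at every level in $[\zeta,1]$.

\emph{The risk.} Let $H=B_0^*$, which is the closed convex cone generated by $V_0$. A nonnegative combination of classifiers errs only where one of them errs. By (F3), continuity, and $(4N+2)\tau\le\varepsilon/d$, every nonzero $w\in H$ satisfies
\[
R(w)\le d\cdot\opt+\varepsilon .
\]
Under $\bar\eta$-bounded noise, $R(w)-R(w^*)\ge(1-2\bar\eta)R^c(w)$ for all $w\ne0$. Then $\opt=R(w^*)$, and the same argument gives $R^c(w)\le\varepsilon/(1-2\bar\eta)$ for nonzero $w\in H$.

In case (i), $-w^\circ\notin H$, because $R(-w^\circ)=1-\opt$. In case (ii), we may assume $\varepsilon<1-2\bar\eta$, and then $-w^*\notin H$. So $H\ne\R^d$ in both cases.

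For any $v\notin H$, some $z\in B_0$ has $v\cdot z<0$. Then~\eqref{eq:ray}, with $i=1$ and $J=\emptyset$, gives $\Lambda(v\cdot z<0)\ge\beta$. In particular, $\Lambda$ has mass at least $\beta$, and Lemma~\ref{lem:cancel} applies. It shows that every limit direction of a minimizing sequence lies in $H$, which proves both bounds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
The lower bounds are Theorem~\ref{thm:any}. If $\eta\le1/(2d)$, then $\opt\le\eta$ and $(d+1)\opt\le3/4$. Theorem~\ref{thm:batch}(i), with $\varepsilon\to0$, gives the upper bound $d\eta$. This also covers the margin statement when $m=d$. When $m<d$, we have $1+1/\gamma\le1+11(m+1)\le23m$, and~\eqref{eq:hinge} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dg}]
For (i), the uniform mixture of the sources is a task with $\bar\eta$-bounded noise. The clean risk on any other mixture is at most $E$ times the clean risk on the uniform one. Passing to the test domain adds at most $\lambda$.

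For (ii), let the test domain be the first source, and let all other sources equal the task $Q$ from the proof of Theorem~\ref{thm:low}(ii). Averaging over their examples gives a scheme of order $k_1$ for the first source, and we repeat that proof. Every cloud task used there has a target that is consistent with $Q$. The target changes only when $Q$ is replaced by $Q'$, and in that step we make the replacement in all sources. The law of the full batch keeps the same null sets, so the step remains valid.
\end{proof}

\end{document}
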